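# Error bounds and multiplier rules at abnormal points of generic families of problems with a convex constraint set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $k$-parameter families of $C^2$ constraints $F(p,x)\in Q$, $x\in\mathbf R^n$. The set $Q$ is closed and convex in a Banach space $Y$, and $Q+E=Y$ for some finite-dimensional subspace $E$. This covers all nonempty closed convex sets in finite dimensions and all closed convex cones with interior. After almost every polynomial perturbation of degree at most $2k+1$, every member of the family has three properties. Robinson's constraint qualification fails at no more than $k$ feasible points. A Hölder error bound holds up to $k$ spurious points. A multiplier rule of finite order, with the multiplier of the objective equal to one, holds at every local minimizer in every critical tangent direction. The exponent and the order depend on $k$ alone. For $k=1$ we obtain the square-root error bound and the multiplier rule of Arutyunov, Avakov and Izmailov without assuming 2-regularity. For $k\ge2$, ordinary Hölder error bounds hold outside a parameter set of Hausdorff dimension at most $k-2$, and a convex set in the plane shows that this dimension is sharp.

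**Keywords** Abnormal problem · Convex constraint set · Generic family · Error bound · Łojasiewicz inequality · Multiplier rule

**Mathematics Subject Classification** 49K27 · 90C31 · 49J53 · 28A78

## 1 Introduction

Let $Q$ be a closed convex subset of a Banach space $Y$, and let $f:\mathbf R^n\to\mathbf R$ and $G:\mathbf R^n\to Y$ be smooth. Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in D=G^{-1}(Q). \tag{1}$$

A point $\bar x\in D$ is called *abnormal* if it violates Robinson's constraint qualification (CQ)

$$0\in\operatorname{int}\big(G(\bar x)+\operatorname{im}G'(\bar x)-Q\big). \tag{2}$$

At such a point the Lagrange multiplier rule and the Lipschitzian error bound may both fail. Extending Avakov's work on equality constraints [2], Arutyunov, Avakov and Izmailov [1] replaced (2) by *2-regularity* in a direction $h$:

$$0\in\operatorname{int}\big(G(\bar x)+\operatorname{im}G'(\bar x)+G''(\bar x)[h,(G'(\bar x))^{-1}(Q-G(\bar x))]-Q\big). \tag{3}$$

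From (3) they derived an estimate of the distance to $D$ and a rule with two multipliers. Their theory uses no property of $Q$ beyond closedness and convexity.

It is natural to ask whether results of this kind describe all the abnormal points that one has to expect. In a single finite-dimensional problem, abnormal points can be removed by a small perturbation. In a family of problems they cannot, and they become more degenerate as the number of parameters grows. We therefore ask which error bounds and multiplier rules hold for *every* member of a typical family, when $Q$ is a general convex set.

For $Q=\{0\}\subset\mathbf R^m$, this question belongs to the theory of finite determinacy [20]. For finitely many equalities and inequalities, generic one-parameter families were described in [15], and families with up to four parameters in [12,13]. These works use normal forms, which a general convex set does not have. The results of [5,7] on semialgebraic problems concern almost every member of a family. For general convex data and related classes, nondegeneracy or transversality of a single generic instance is studied in [8,10,18,21]. Multiplier rules of higher order were developed in [11,3], where the assumption is an error bound called metric pseudo-subregularity. We know of no earlier result covering every member of a family with a general convex set.

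Throughout the paper we assume that

$$Q+E=Y\quad\text{for a subspace }E\subset Y\text{ of finite dimension }m\ge1. \tag{4}$$

If $\dim Y<\infty$, then (4) holds for every nonempty $Q$, with $E=Y$. If $Q$ is a cone with interior, a line through an interior point serves as $E$. This includes semi-infinite programs with any compact index set. Products of such sets also satisfy (4).

Let $k\ge1$, and let $F:\mathbf R^k\times\mathbf R^n\to Y$ be any $C^2$ mapping. Denote by $\mathcal P$ the space of polynomial mappings $\mathbf R^n\to E$ of degree at most $2k+1$. The *members* of the family $F+P$, $P\in\mathcal P$, are the mappings

$$G=F(p,\cdot)+P,\qquad p\in\mathbf R^k.$$

Our positive results hold for Lebesgue almost every $P$, and so are generic in the sense of prevalence [14]. Put

$$b=(2k+1)(4k+3),\qquad \beta=(k+1)b+1. \tag{5}$$

The main result is Theorem 1. It says that, on bounded sets and for all small $r$, the points where a member is abnormal to within $r^\beta$ are covered by $k$ balls of radius $r$. This is a Łojasiewicz inequality in the form of Cartan's lemma on small values of polynomials [16]. Its exponent is independent of $Q$, $Y$, $n$ and $m$. It gives a multiplier rule of order $\beta+2$ for every member (Theorem 4).

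Ordinary error bounds behave differently. For $k=1$, every member has the square-root error bound (Theorem 3) and obeys the multiplier rule of [1] (Theorem 5). For $k\ge2$, the members that lack a Hölder error bound at some feasible point correspond to a parameter set of dimension at most $k-2$ (Theorem 2). They cannot be avoided: for one convex set in the plane, every family in an open set has members violating the error bound with any prescribed modulus (Theorem 6). Individual convex counterexamples to Łojasiewicz-type inequalities are known [4]; the failure here survives all small perturbations of the family. Thus the multiplier rule of finite order holds for generic families even where the error bounds normally used to prove it do not.

The number $k$ of abnormal points, the exponent $1/2$ and the dimension $k-2$ are sharp. We do not claim that $\beta$ is optimal; it cannot be replaced by a number smaller than $k$.

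Two ingredients of the proofs are classical. One is Minty's parametrization [17], together with its use in Sard-type arguments (compare [8,10]). The other is the estimation of exceptional polynomials by coverings and interpolation, as in [19]. A direct covering argument gives an exponent that grows with the dimensions. We avoid this by using different scales for points and for normals, both adapted to the points already chosen.

Section 2 introduces a measure of abnormality. Section 3 contains the covering estimates, and Section 4 derives the main theorem and the error bounds. Section 5 treats optimality conditions. The counterexample is constructed in Section 6, and Section 7 gives three elementary examples.

We fix a Euclidean norm on $E$ and identify $E$ with its dual. Euclidean norms are written $|\cdot|$, and $B_r(x)$ is a closed ball. For $\lambda\in Y^*$, its restriction to $E$ is $\lambda_E\in E$. The normal cone $N_Q(y)$ is empty for $y\notin Q$, and $T_D(\bar x)$ is the contingent cone. The space $\mathcal P$ carries a Euclidean norm $\|\cdot\|$ and the corresponding measure $\operatorname{vol}$, and $\mathcal P_R=\{P\in\mathcal P\mid\|P\|\le R\}$.

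## 2 A measure of abnormality

For $y\in Y$, set
$$\psi(y)=\min\{|w|\mid w\in E,\ y+w\in Q\}.$$
This function is convex and lower semicontinuous, and it is finite by (4). Since $Y$ is complete, $\psi$ is locally Lipschitz.

**Lemma 1** *For every compact $Y_0\subset Y$ there is $L>0$ such that, for all $y\in Y_0$ and $\lambda\in N_Q(y)$,*
$$\psi(y)\le L\operatorname{dist}(y,Q),\qquad \|\lambda\|\le L|\lambda_E|.$$

*Proof* The function $\psi$ vanishes on $Q$, is bounded on $Y_0$, and is Lipschitz on a uniform neighborhood of $Y_0$. This gives the first inequality. Let $y\in Y_0\cap Q$. For small $v\in Y$ there is $w\in E$ with $y+v+w\in Q$ and $|w|\le L\|v\|$. Hence $\langle\lambda,v\rangle\le-\langle\lambda,w\rangle\le L|\lambda_E|\|v\|$. □

Let $G$ be of class $C^1$. By (4), the constraint $G(x)+w\in Q$ in the variables $(x,w)\in\mathbf R^n\times E$ satisfies Robinson's CQ at every feasible point. Suppose that $(x,w)$ locally minimizes $\varphi_1+\varphi_2$ under this constraint, where $\varphi_1$ is smooth and $\varphi_2$ is finite and convex. The usual multiplier rule [6, Theorem 3.9], applied after passing to the epigraph of $\varphi_2$, gives $\lambda$ such that

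$$\lambda\in N_Q(G(x)+w),\qquad -(G'(x)^*\lambda,\ \lambda_E)\in\varphi_1'(x,w)+\partial\varphi_2(x,w). \tag{6}$$

**Definition 1** For $x\in\mathbf R^n$, put
$$\rho_G(x)=\inf\big\{|w|+|G'(x)^*\lambda|\ \big|\ w\in E,\ \lambda\in N_Q(G(x)+w),\ |\lambda_E|=1\big\}.$$

Small values of $\rho_G$ mark the points that are nearly feasible and nearly abnormal.

**Lemma 2** (a) *If $x\in D$ is abnormal, then $\rho_G(x)=0$.*

(b) *Let $x\in\mathbf R^n$, $\delta>0$ and $0<r\le1$. If $\rho_G\ge\delta$ on $B_r(x)$ and $\psi(G(x))<\delta r/2$, then $\operatorname{dist}(x,D)\le2\psi(G(x))/\delta$.*

*Proof* (a) The set $K=G(x)+\operatorname{im}G'(x)-Q$ is convex and contains $0$. Suppose that $K\cap E$ is a neighborhood of $0$ in $E$. For small $v\in Y$, choose a small $w\in E$ with $G(x)-v+w\in Q$. Then $v-w\in K$ and $w\in K$, so $v/2\in K$. This gives (2), a contradiction.

Hence there is a unit vector $\mu\in E$ that is nonnegative on $K\cap E$. The point $(\xi,w)=(0,0)$ then minimizes $-\langle\mu,w\rangle$ subject to $G(x)+G'(x)\xi+w\in Q$. By (6), some $\lambda\in N_Q(G(x))$ satisfies $G'(x)^*\lambda=0$ and $\lambda_E=\mu$.

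(b) Let $(x',w)$ minimize $|w|+(\delta/2)|x'-x|$ subject to $G(x')+w\in Q$. The minimum is at most $\psi(G(x))$. Thus $|w|<\delta/2$ and $|x'-x|\le2\psi(G(x))/\delta<r$. If $w\ne0$, then (6) gives $\lambda$ with $|\lambda_E|=1$ and $|G'(x')^*\lambda|\le\delta/2$, so that $\rho_G(x')<\delta$. Therefore $w=0$ and $x'\in D$. □

We shall also consider the following inequality at a point $\bar x\in D$, for an exponent $\kappa>0$:

$$\rho_G(x)\ge c|x-\bar x|^\kappa\quad\text{for some }c>0\text{ and all }x\text{ near }\bar x. \tag{7}$$

It implies that, for $x\ne\bar x$ near $\bar x$,

$$\operatorname{dist}(x,D)\le C\,\frac{\operatorname{dist}(G(x),Q)}{|x-\bar x|^{\kappa}},\qquad \operatorname{dist}(x,D)\le C\operatorname{dist}(G(x),Q)^{1/(\kappa+1)}. \tag{8}$$

To see this, take $r=|x-\bar x|/2$ and $\delta=cr^\kappa$. Either Lemma 2(b) applies, or $\operatorname{dist}(x,D)\le2r\le4\psi(G(x))/\delta$. Lemma 1 gives the first estimate. The second follows because $\operatorname{dist}(x,D)\le|x-\bar x|$. For $\kappa=1$, the first estimate is the one obtained along 2-regular directions in [1, Lemma 3].

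## 3 Auxiliary results

Fix $R\ge1$. In this section, $C$ and $c$ denote positive constants that may depend on $F,Q,E,k,n$ and $R$, but on no other data.

Let $0<\delta\le1$, and let $\Pi\subset[-R,R]^k$ be a cube with side at most $\delta$. Put $R_1=1+\max\{|P(x)|\mid P\in\mathcal P_R,\ |x|\le R\}$. Denote by $\mathcal N$ the set of all
$$u=(z,\nu),\qquad z=(x,w)\in\mathbf R^n\times E,\qquad\nu=(\xi,\mu)\in\mathbf R^n\times E,$$
such that $|x|\le R$, $|w|\le R_1$, $|\mu|=1$, and
$$\xi=F_x(p,x)^*\lambda,\quad\mu=\lambda_E\quad\text{for some }p\in\Pi,\ \lambda\in N_Q(F(p,x)+w).$$
By Lemma 1, these $\lambda$ are uniformly bounded, and hence so is $\mathcal N$.

Let $u,u'\in\mathcal N$. Expanding $F$ in the inequality $\langle\lambda,F(p',x')+w'-F(p,x)-w\rangle\le0$, we obtain

$$\langle\nu,z'-z\rangle\le C(|z'-z|^2+\delta). \tag{9}$$

We say that $P\in\mathcal P_R$ *touches* $u\in\mathcal N$ if
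$$|P(x)-w|+|\xi+P'(x)^*\mu|\le\delta.$$
If $p\in\Pi$, $|x|\le R$ and $\rho_{F(p,\cdot)+P}(x)<\delta$, then $P$ touches an element of $\mathcal N$ with first component $x$.

Our first lemma shows that $\mathcal N$ has the packing numbers of a set of dimension $n+m-1$, even when $z$ and $\nu$ are measured on different scales.

**Lemma 3** *Let $0<d\le e\le R$ and $\theta=(\delta/(de))^{1/2}\le1$. Let $\mathcal S\subset\mathcal N$ be such that any two distinct elements satisfy*

$$|z-z'|\ge\theta d\quad\text{or}\quad|\nu-\nu'|\ge\theta e, \tag{10}$$

*and also $|z-z'|\le Kd$ and $|\nu-\nu'|\le Ke$. Then $\mathcal S$ has at most $C_K\theta^{1-n-m}$ elements, where $C_K$ depends in addition on $K$.*

*Proof* Form the pairs $(z,t\nu)$ with $(z,\nu)\in\mathcal S$ and $t=1+l\theta e$, $l=0,\dots,\lfloor1/\theta\rfloor$. Since $|\mu|=|\mu'|=1$, we have $|t\nu-t'\nu'|\ge|t-t'|$. Hence these pairs are distinct and again satisfy (10). There are at least $\#\mathcal S/\theta$ of them.

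Write $(\Delta z,\Delta\nu)$ for the difference of two such pairs. By (9),
$$\langle\Delta\nu,\Delta z\rangle\ge-C_0(|\Delta z|^2+\delta).$$
Put $\tau=d/e\le1$, $c_0=1/(4C_0)$ and $\zeta=z+c_0\tau t\nu$. As $\tau\delta=(\theta d)^2$, we get
$$|\Delta\zeta|^2\ge\tfrac12|\Delta z|^2+c_0^2\tau^2|\Delta\nu|^2-\tfrac12(\theta d)^2.$$
Thus $|\Delta\zeta|\le\theta d$ implies $|\Delta z|\le C\theta d$ and $|\Delta\nu|\le C\theta e$. By (10), a set of diameter $\theta d$ contains the points $\zeta$ of at most $C$ pairs.

All the points $\zeta$ lie in a ball of radius $C(K+1)d$ in a space of dimension $n+m$. Therefore $\#\mathcal S/\theta\le C_K\theta^{-n-m}$. □

By a *list* we mean a sequence of pairs $(x_j,\mu_j)\in\mathbf R^n\times E$, $j=1,\dots,i$, with $|x_j|\le R$ and $|\mu_j|=1$. The empty list is allowed. A list determines the subspaces
$$W=\{V\in\mathcal P\mid V(x_j)=0,\ V'(x_j)^*\mu_j=0,\ j=1,\dots,i\},$$
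$$A=\operatorname{span}\{x_1,\dots,x_i\},\qquad M=\operatorname{span}\{\mu_1,\dots,\mu_i\}.$$
A *cylinder* over the list is a closed set $Z\subset\mathcal P$ with $Z+W=Z$. Given $0<r\le1$, put
$$\eta=r^{2k+1},\qquad d(x)=\max\{\eta,\operatorname{dist}(x,A)\},\qquad e(x,\mu)=\max\{d(x),\operatorname{dist}(\mu,M)\}.$$

**Lemma 4** *Consider a list of length $i\le k$. Let $|x|\le R$, $|\mu|=1$, and $|x-x_j|\ge r$ for all $j$. For every $(a,v)\in E\times\mathbf R^n$ there is $V\in W$ such that*

$$V(x)=a,\qquad V'(x)^*\mu=v,\qquad\|V\|\le C(|a|+|v|)/\eta. \tag{11}$$

*If $a\perp M+\mathbf R\mu$ and $v\perp A+\mathbf Rx$, then $V$ can be chosen so that*

$$\|V\|\le C\big(|a|/d(x)+|v|/e(x,\mu)\big). \tag{12}$$

*Proof* The polynomial $\chi(x')=\prod_j|x'-x_j|^2/|x-x_j|^2$ has degree at most $2k$ and coefficients bounded by $Cr^{-2k}$. It vanishes with its gradient at each $x_j$, while $\chi(x)=1$ and $|\chi'(x)|\le2k/r$. Hence (11) holds for
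$$V(x')=\chi(x')\big[(1-\langle\chi'(x),x'-x\rangle)\,a+\langle v,x'-x\rangle\,\mu\big].$$

To prove (12), we treat $(a,0)$ and $(0,v)$ separately. If $x\notin A$, let $\phi$ be the linear functional of norm one that vanishes on $A$ and has $\phi(x)=\operatorname{dist}(x,A)$.

Consider $(a,0)$. If $d(x)=\eta$, use (11). Otherwise take $V=\phi\,a/d(x)$. The conditions on the derivative hold because $a$ is orthogonal to $\mu$ and to all $\mu_j$.

Consider $(0,v)$. If $e(x,\mu)=\eta$, use (11). Otherwise there is an affine mapping $q:\mathbf R^n\to E$ with bounded coefficients such that
$$\langle\mu_j,q(x_j)\rangle=0\ \text{ for all }j,\qquad\langle\mu,q(x)\rangle=e(x,\mu).$$
Indeed, if $e(x,\mu)=\operatorname{dist}(x,A)$, take $q=\phi\,\mu$. If $e(x,\mu)=\operatorname{dist}(\mu,M)$, let $q$ be constant, equal to the normalized projection of $\mu$ onto $M^\perp$. Now set $V(x')=\langle v,x'\rangle q(x')/e(x,\mu)$. It has the required properties, since $\langle v,\cdot\rangle$ vanishes at $x$ and at all $x_j$. □

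The next lemma is the principal one. It shows that each additional touching point reduces the measure by a factor $C\delta r^{-b}$, with $b$ from (5).

**Lemma 5** *Consider a list of length $i\le k$, and let $\delta\le\eta^2$. There are a finite set $\mathcal S\subset\mathcal N$ and, for each $u=(x,w,\xi,\mu)\in\mathcal S$, a cylinder $Z_u$ over the single pair $(x,\mu)$, with the following properties.*

(a) *If $P\in\mathcal P_R$ touches $u'\in\mathcal N$ and $|x'-x_j|\ge r$ for all $j$, then $P\in Z_u$ for some $u\in\mathcal S$ with $|x-x'|\le\sqrt\delta$.*

(b) *For every cylinder $Z$ over the given list and every $0<T\le R+k$,*
$$\sum_{u\in\mathcal S}\operatorname{vol}(Z\cap Z_u\cap\mathcal P_T)\le C\delta r^{-b}\operatorname{vol}(Z\cap\mathcal P_{T+1}).$$

*Proof* *Step 1: cells.* Classify the pairs $(x,\mu)$, $|x|\le R$, $|\mu|=1$, by the numbers $d,e\in\{\eta,2\eta,4\eta,\dots\}$ for which
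$$d\le d(x)<2d,\qquad e\le e(x,\mu)<2e.$$
Then $d\le e\le R$. Divide each class into *cells* of diameter at most $d$ in $x$ and at most $e$ in $\mu$.

Within a class, $x$ is $2d$-close to $A$ and $\mu$ is $2e$-close to $M$. Both subspaces have dimension at most $k$, so $Cd^{-k}e^{-k}$ cells suffice. Summing over $d$ and $e$, we obtain at most $C\eta^{-2k}$ cells.

Fix a cell and put $\theta=(\delta/(de))^{1/2}\le1$. Consider the elements of $\mathcal N$ for which $(x,\mu)$ lies in the cell and $|x-x_j|\ge r$ for all $j$. Among them choose a maximal subset $\mathcal S_0$ satisfying (10). Let $\mathcal S$ be the union of these finite sets over all cells. For $u\in\mathcal S_0$, let $Z_u$ consist of all $P\in\mathcal P$ such that

$$|P(x)-w|\le C_1\theta d,\qquad|\xi+P'(x)^*\mu|\le C_1\theta e,\qquad|\langle\mu,P(x)-w\rangle|\le C_1\delta. \tag{13}$$

The constant $C_1$ is chosen in the next step.

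*Step 2: proof of* (a). By maximality, the cell of $u'$ provides $u\in\mathcal S$ with $|z-z'|<\theta d$ and $|\nu-\nu'|<\theta e$. Observe that
$$(\theta d)(\theta e)=\delta,\qquad(\theta d)^2\le\delta,\qquad\delta\le R\theta d\le R\theta e.$$
It follows that $|x-x'|\le\sqrt\delta$, and that the first two quantities in (13) are at most $C\theta d$ and $C\theta e$.

Apply (9) to $(u,u')$ and to $(u',u)$. Since $|\nu-\nu'||z-z'|\le\delta$, this gives $|\langle\nu,z'-z\rangle|\le C\delta$. Furthermore,
$$\langle\mu,P(x)-w\rangle=\langle\nu,z'-z\rangle-\langle\xi+P'(x)^*\mu,x'-x\rangle+\langle\mu,P(x')-w'\rangle+O(|x'-x|^2).$$
Every term on the right is $O(\delta)$. Thus (13) holds for a sufficiently large $C_1$.

*Step 3: a random perturbation.* Fix a cell and a pair $(x_0,\mu_0)$ in it. For $(x,\mu)$ in the cell, define
$$\Lambda V=(V(x)/d,\ V'(x)^*\mu/e),\qquad V\in W,$$
and let $\Lambda_0$ be this operator at $(x_0,\mu_0)$. The size of the cell and the inequality $d\le e$ give $|(\Lambda-\Lambda_0)V|\le C\|V\|$. Consider the ellipsoid
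$$\mathcal B=\{V\in W\mid\|V\|^2+|\Lambda_0V|^2\le1\}.$$
On $\mathcal B$ we have $|\Lambda V|\le C$. Conversely, $V\in W$ belongs to $\mathcal B$ whenever $\|V\|+|\Lambda V|\le c$.

Let $(x,\mu)$ come from $u\in\mathcal S_0$. By (11), $\Lambda\mathcal B$ contains the ball of radius $c\eta$ about the origin. By (12), it also contains the ball of radius $c$ in a subspace of codimension at most $2k+2$. Being convex, $\Lambda\mathcal B$ has volume at least $c\eta^{2k+2}$.

Let $V$ be uniformly distributed in $\mathcal B$. In the Euclidean structure with unit ball $\mathcal B$, the operator $\Lambda$ is an orthogonal projection followed by an isomorphism. The density of $\Lambda V$ is therefore at most $C$ divided by the volume of $\Lambda\mathcal B$.

Fix $P_0\in\mathcal P_{R+k+1}$. By (13), the condition $P_0+V\in Z_u$ confines $\Lambda V$ to a set of volume at most $C\theta^{n+m-1}\delta/d$. Since $d\ge\eta$,

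$$\operatorname{Prob}(P_0+V\in Z_u)\le C\theta^{n+m-1}\delta\,\eta^{-2k-3}. \tag{14}$$

This probability is zero unless
$$|w-P_0(x_0)|\le Cd,\qquad|\xi+P_0'(x_0)^*\mu_0|\le Ce,$$
as follows from (13) and $|\Lambda V|\le C$. By Lemma 3, at most $C\theta^{1-n-m}$ elements of $\mathcal S_0$ satisfy these inequalities. Multiplying by (14), we get

$$\sum_{u\in\mathcal S_0}\operatorname{Prob}(P_0+V\in Z_u)\le C\delta\,\eta^{-2k-3}. \tag{15}$$

*Step 4: proof of* (b). Both $\operatorname{vol}$ and $Z$ are invariant under translations by $V\in\mathcal B$, and $\|V\|\le1$. By Fubini's theorem,
$$\operatorname{vol}(Z\cap Z_u\cap\mathcal P_T)\le\int_{Z\cap\mathcal P_{T+1}}\operatorname{Prob}(P_0+V\in Z_u)\,dP_0.$$
Sum over $u\in\mathcal S_0$ using (15), and then over the cells. The resulting factor is $C\delta\eta^{-4k-3}=C\delta r^{-b}$. □

## 4 Abnormal points and error bounds

Let $\Pi\subset[-R,R]^k$ again be a cube with side at most $\delta$. Call it *$(s,r,\delta)$-bad* for $P$ if, for some $p\in\Pi$, the ball $B_R(0)$ contains $s$ points at mutual distances at least $r$ at which $\rho_{F(p,\cdot)+P}<\delta$.

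**Proposition 1** *Let $1\le s\le k+1$ and $r,\delta\in(0,1]$. The polynomials $P\in\mathcal P_R$ for which $\Pi$ is $(s,r,\delta)$-bad lie in a closed set of measure at most $C(\delta r^{-b})^s$, where $C$ is independent of $\Pi$, $r$ and $\delta$.*

*Proof* If $\delta>(r/2)^{4k+2}$, then $\delta r^{-b}\ge c$ and there is nothing to prove. Otherwise we can use Lemma 5 with $r/2$ in place of $r$.

Apply the lemma to the empty list. For each resulting element $u_1$, apply it to the list $(x_1,\mu_1)$. For each resulting $u_2$, apply it to the list $(x_1,\mu_1),(x_2,\mu_2)$, and so on. This produces finitely many chains $(u_1,\dots,u_s)$. The set $Z_{u_1}\cap\dots\cap Z_{u_i}$ is a cylinder over the first $i$ pairs of the chain.

Suppose that $\Pi$ is bad for $P$, with points $x'_1,\dots,x'_s$. We select $u_1,\dots,u_s$ successively so that $P\in Z_{u_i}$ and $|x_i-x'_i|\le\sqrt\delta\le r/2$. Lemma 5(a) allows this, because $|x'_{i+1}-x_j|\ge r/2$ for $j\le i$. Thus $P$ lies in the union of the sets $Z_{u_1}\cap\dots\cap Z_{u_s}\cap\mathcal P_R$.

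Sum the measures of these sets over $u_s$, then over $u_{s-1}$, and so on, using Lemma 5(b) each time. The total is at most $(C\delta r^{-b})^s\operatorname{vol}\mathcal P_{R+s}$. □

**Theorem 1** *Let $Q$ be closed and convex and satisfy (4), let $F$ be of class $C^2$, and let $\beta$ be given by (5). Then almost every $P\in\mathcal P$ has the following property. For each $R$ there is $r_0>0$ such that, for every member $G=F(p,\cdot)+P$ with $|p|\le R$ and every $0<r<r_0$, the set*
$$\{x\in B_R(0)\mid\rho_G(x)<r^\beta\}$$
*is covered by $k$ balls of radius $r$. In particular, no member has more than $k$ abnormal points.*

*Proof* It suffices to treat one integer $R$. For $i\ge1$, put $r_i=2^{-i}$ and $\delta_i=(2r_i)^\beta$. Divide $[-R,R]^k$ into at most $C\delta_i^{-k}$ cubes with side at most $\delta_i$. By Proposition 1, the set of $P\in\mathcal P_R$ for which some cube is $(k+1,r_i,\delta_i)$-bad has outer measure at most
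$$C\delta_i^{-k}(\delta_ir_i^{-b})^{k+1}\le Cr_i.$$
By the Borel–Cantelli lemma, for almost every $P\in\mathcal P_R$ there is no such cube once $i$ is large.

Take such $P$ and $i$, and let $r_i\le r\le2r_i$. The set in the statement cannot contain $k+1$ points at mutual distances at least $r$. The balls of radius $r$ about a maximal $r$-separated subset therefore give the required covering. The last assertion follows from Lemma 2(a) by letting $r\to0$. □

**Corollary 1** *Let $P$ have the property in Theorem 1. For each $R$ there are $C,\varepsilon_0>0$ such that, for every member $G$ with $|p|\le R$ and every $0<\varepsilon<\varepsilon_0$, there is a set $S$ of at most $k$ points for which*
$$|x|\le R,\quad\operatorname{dist}(G(x),Q)\le\varepsilon\quad\Longrightarrow\quad\operatorname{dist}(x,D\cup S)\le C\varepsilon^{1/(\beta+1)}.$$

*Proof* By Lemma 1, $\psi(G(x))\le L\varepsilon$. Define $r$ by $r^{\beta+1}=3L\varepsilon$, and let $S$ be the set of centers given by Theorem 1 for $R+1$. If $\operatorname{dist}(x,S)>2r$, then $\rho_G\ge r^\beta$ on $B_r(x)$. Lemma 2(b) then gives $\operatorname{dist}(x,D)\le r$. □

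The set $S$ depends on $p$ and $\varepsilon$. We now ask for which members a local error bound holds without it.

**Theorem 2** *Under the assumptions of Theorem 1, let $k\ge2$. For almost every $P\in\mathcal P$ and every integer $\kappa\ge1$, the set of $p$ for which (7) fails at some feasible point has Hausdorff dimension at most $k-2+2b/\kappa$. Consequently, outside a parameter set of dimension at most $k-2$, every member has a Hölder error bound at each feasible point.*

*Proof* Fix $\kappa$ and an integer $R$. Put $r_i=2^{-i}$, $\delta_i=r_i^\kappa$ and $a_0=k-2+2b/\kappa$. Divide $[-R,R]^k$ into at most $C\delta_i^{-k}$ cubes with side at most $\delta_i$.

By Proposition 1, the number of $(2,r_i,\delta_i)$-bad cubes is bounded by a measurable function $N_i(P)$ whose integral over $\mathcal P_R$ is at most $C\delta_i^{-a_0}$. Hence, for almost every $P\in\mathcal P_R$, the series $\sum_iN_i(P)\delta_i^a$ converges for all rational $a>a_0$. The parameters lying in a bad cube for infinitely many $i$ then form a set of dimension at most $a_0$.

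Suppose that $|p|<R$, $|\bar x|<R$, and (7) fails at $\bar x$. There are $x_j\to\bar x$, $x_j\ne\bar x$, with $\rho_G(x_j)=o(|x_j-\bar x|^\kappa)$. For large $j$, choose $i$ with $2r_i\le|x_j-\bar x|<4r_i$. Then $\rho_G(x_j)<\delta_i$. A sufficiently late term of the sequence lies in $B_{r_i}(\bar x)$ and also has $\rho_G<\delta_i$. So $p$ lies in a bad cube for infinitely many $i$, which proves the first assertion.

The second follows from (8) by intersecting the exceptional sets over all $\kappa$. □

For one parameter there are no exceptional members, and the exponent can be determined exactly.

**Theorem 3** *Under the assumptions of Theorem 1, let $k=1$. For almost every $P\in\mathcal P$, every member satisfies (7) and (8) with $\kappa=1$ at every feasible point.*

*Proof* For an integer $R$, let $\mathcal M_R$ be the set of pairs $(z,\nu)$ with
$$z=(p,x,w),\quad|z|\le R,\qquad\nu=(F_p(p,x)^*\lambda,\ F_x(p,x)^*\lambda,\ \lambda_E),$$
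where $\lambda\in N_Q(F(p,x)+w)$ and $|\lambda_E|\le2$. Expanding $F$ in both variables, as for (9), we find that $\langle\Delta\nu,\Delta z\rangle\ge-C_0|\Delta z|^2$ on $\mathcal M_R$. With $c_0=1/(4C_0)$ and $\zeta=z+c_0\nu$, this gives
$$|\Delta\zeta|^2\ge\tfrac12|\Delta z|^2+c_0^2|\Delta\nu|^2.$$
So $(z,\nu)$ is a Lipschitz function of $\zeta$. Extend it to a Lipschitz function on all of $\mathbf R\times\mathbf R^n\times E$. Write $x(\zeta),w(\zeta)$ for the last two components of $z$, and $\xi(\zeta),\mu(\zeta)$ for those of $\nu$.

Let $\mathbf e_1,\dots,\mathbf e_m$ be an orthonormal basis of $E$, and fix $l$. Let $\mathcal P^0$ be a complement in $\mathcal P$ of the subspace $\{a+\langle v,\cdot\rangle\mathbf e_l\mid a\in E,\ v\in\mathbf R^n\}$. If $\langle\mu(\zeta),\mathbf e_l\rangle\ne0$ and $P^0\in\mathcal P^0$, exactly one polynomial $P=P^0+a+\langle v,\cdot\rangle\mathbf e_l$ satisfies

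$$P(x(\zeta))=w(\zeta),\qquad\xi(\zeta)+P'(x(\zeta))^*\mu(\zeta)=0. \tag{16}$$

Set $\Theta(\zeta,P^0)=(P,|\mu(\zeta)|)$. This mapping is locally Lipschitz on an open set, and its source and target both have dimension $\dim\mathcal P+1$.

By Rademacher's theorem and the area formula [9, 3.1.6 and 3.2.3], the points where $\Theta$ has no invertible derivative are mapped into a null set. Let $\mathcal C\subset\mathcal P\times\mathbf R$ be the union of these null sets over $R$ and $l$. By Fubini's theorem, for almost every $P$ there is $t\in(1,2)$ with $(P,t)\notin\mathcal C$. Fix such $P$ and $t$.

Suppose that a member $G=F(p,\cdot)+P$ violates (7) with $\kappa=1$ at $\bar x$. Then there are $x_j\to\bar x$ with $r_j=|x_j-\bar x|>0$, and $w_j\in E$, $\lambda_j\in N_Q(G(x_j)+w_j)$, such that
$$|(\lambda_j)_E|=t,\qquad|w_j|+|G'(x_j)^*\lambda_j|=o(r_j).$$
The points $z_j=(p,x_j,P(x_j)+w_j)$ and the functionals $\lambda_j$ define elements of a single $\mathcal M_R$. Along a subsequence their parameters $\zeta_j$ converge to some $\bar\zeta$, and $x(\bar\zeta)=\bar x$, $|\mu(\bar\zeta)|=t$.

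Choose $l$ with $\langle\mu(\bar\zeta),\mathbf e_l\rangle\ne0$, and let $P^0$ be the component of $P$ in $\mathcal P^0$. At $\zeta_j$, the polynomial $P$ satisfies (16) up to $o(r_j)$. Therefore
$$\Theta(\zeta_j,P^0)=(P,t)+o(r_j),\qquad\Theta(\bar\zeta,P^0)=(P,t).$$
The derivative of $\Theta$ at $(\bar\zeta,P^0)$ exists and is invertible, so $|\zeta_j-\bar\zeta|=o(r_j)$. This contradicts $r_j=|x(\zeta_j)-x(\bar\zeta)|\le C|\zeta_j-\bar\zeta|$. □

## 5 Necessary optimality conditions

The following rule holds for every member, including those exceptional in Theorem 2. The objective function is not perturbed.

**Theorem 4** *Under the assumptions of Theorem 1, let $P$ have the property stated there, and put $\gamma=\beta+2$. Let $G$ be any member of $F+P$, let $\bar x$ be a local solution of (1), and let $f$ be differentiable at $\bar x$.*

*Then for every unit vector $h\in T_D(\bar x)$ with $\langle f'(\bar x),h\rangle\le0$ there are $t_j\downarrow0$, $x_j=\bar x+t_jh+o(t_j)$, $w_j\in E$ and $\lambda_j\in N_Q(G(x_j)+w_j)$ such that*

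$$f'(\bar x)+G'(x_j)^*\lambda_j\to0,\qquad|w_j|=o(t_j^\gamma),\qquad\|\lambda_j\|=O(t_j^{1-\gamma}). \tag{17}$$

*Proof* Assume that $\bar x=0$. Choose $t_j\downarrow0$ and $x_j^0=t_jh+o(t_j)$ in $D$. We work with large $j$ and omit the index.

Let $\hat x$ minimize
$$\varphi(x)=\langle f'(0),x\rangle+|x-x^0|^2/t$$
over $D\cap B_{2t}(0)$. Local optimality gives $\langle f'(0),\hat x\rangle\ge-o(t)$, while $\varphi(\hat x)\le\varphi(x^0)\le o(t)$. Hence $|\hat x-x^0|=o(t)$. On $B_{2t}(0)$, the function $\varphi$ is Lipschitz with constant $\ell=|f'(0)|+8$.

Put $r=t^{1+1/\beta}=o(t)$, and take the $k$ balls of radius $r$ given by Theorem 1. There is $\sigma\in[r,(4k+2)r]$ such that the sphere $|x-\hat x|=\sigma$ is at distance greater than $2r$ from all their centers. Indeed, each center excludes an interval of values of $\sigma$ of length at most $4r$. Thus $\rho_G\ge r^\beta$ on $B_r(x)$ for every $x$ on this sphere.

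Put $K=(8k+5)\ell r^{-\beta}$. Let $(x,w)$ minimize
$$\Phi(x,w)=\varphi(x)+|x-\hat x|^2/t+K|w|$$
subject to $|x-\hat x|\le\sigma$ and $G(x)+w\in Q$. Comparison with $(\hat x,0)$ gives $\Phi(x,w)\le\varphi(\hat x)$. Hence $K|w|\le\ell\sigma$, and so

$$|w|<r^{\beta+1}/2. \tag{18}$$

Suppose that $|x-\hat x|=\sigma$. By (18) and Lemma 2(b), there is $x'\in D$ with $|x'-x|\le2|w|r^{-\beta}<r$. This point lies in $B_{2t}(0)$, so
$$\varphi(\hat x)\le\varphi(x')\le\varphi(x)+K|w|<\Phi(x,w),$$
a contradiction.

Therefore $|x-\hat x|<\sigma$. By (6), there is $\lambda\in N_Q(G(x)+w)$ with
$$f'(0)+2(x-x^0)/t+2(x-\hat x)/t+G'(x)^*\lambda=0,\qquad|\lambda_E|\le K.$$
The two middle terms tend to zero. Since $K=O(t^{-\beta-1})$, Lemma 1 gives the bound on $\|\lambda\|$. Finally, $r^{\beta+1}=t^{\beta+2+1/\beta}=o(t^\gamma)$, so (18) gives the bound on $w$. □

Conditions of the form (17) are of the type studied in [11,3]. Their content lies in the two rates. If $G$ is of class $C^\gamma$, replacing it by its Taylor polynomial of degree $\gamma$ changes $G(x_j)$ by $o(t_j^\gamma)$ and $G'(x_j)^*\lambda_j$ by $o(1)$. So, with $w_j$ allowed to range over $Y$, (17) is a condition on $Q$, $f'(\bar x)$ and that Taylor polynomial alone.

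Without genericity, no rule of finite order holds. Take $Q=\{0\}\subset\mathbf R$, $G(x)=x_2\exp(-1/|x|^2)$ and $f(x)=x_2$ on $\mathbf R^2$. The origin solves (1), but (17) fails for $h=(1,0)$ and every $\gamma$.

For $k=1$ we can pass to the limit in (17), and we obtain the conclusion of [1, Theorem 3].

**Theorem 5** *Under the assumptions of Theorem 1, let $k=1$. For almost every $P\in\mathcal P$, and all $G,f,\bar x,h$ as in Theorem 4, there is $\lambda^2\in N_Q(G(\bar x))$ such that $G'(\bar x)^*\lambda^2=0$ and*

$$\langle f'(\bar x),\xi\rangle+\langle\lambda^2,G''(\bar x)[h,\xi]\rangle\ge0\quad\text{whenever }G(\bar x)+G'(\bar x)\xi\in Q. \tag{19}$$

*Proof* Let $P$ satisfy the conclusions of Theorems 1 and 3, and take the sequences from Theorem 4. If $\lambda_j\ne0$ and $j$ is large, then
$$c|x_j-\bar x|\le\rho_G(x_j)\le|w_j|+|G'(x_j)^*\lambda_j|/|(\lambda_j)_E|.$$
By (17) and Lemma 1, the sequence $\{t_j\lambda_j\}$ is bounded. Let $\lambda^2$ be a weak\* cluster point of it. Then $\lambda^2\in N_Q(G(\bar x))$. Expanding $G'$ in (17), we get

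$$f'(\bar x)+G'(\bar x)^*\lambda_j+(G''(\bar x)[h])^*(t_j\lambda_j)\to0. \tag{20}$$

In particular, $G'(\bar x)^*\lambda_j$ is bounded, and therefore $G'(\bar x)^*\lambda^2=0$. If $G(\bar x)+G'(\bar x)\xi\in Q$, then
$$\langle\lambda_j,G'(\bar x)\xi\rangle\le\langle\lambda_j,G(x_j)+w_j-G(\bar x)\rangle=\langle G'(\bar x)^*\lambda_j,x_j-\bar x\rangle+O(t_j)\to0.$$
Together with (20), this proves (19). □

If the objective is perturbed as well, Theorem 1 also restricts the set of solutions.

**Corollary 2** *Under the assumptions of Theorem 1, let $f(p,x)$ be of class $C^2$. For almost every polynomial mapping $(P_0,P):\mathbf R^n\to\mathbf R\times E$ of degree at most $2k+3$, and for every $p$, the problem*
$$\text{minimize } f(p,x)+P_0(x)\quad\text{subject to }F(p,x)+P(x)\in Q$$
*has at most $k+1$ local solutions with any given objective value. All its local solutions are strict.*

*Proof* Apply Theorem 1 to the constraint $(f(p,x)-v,\,F(p,x))\in(-\infty,0]\times Q$, with the $k+1$ parameters $(p,v)$ and the subspace $\mathbf R\times E$. A local solution with value $v$ is an abnormal point of the perturbed system. Otherwise Robinson's stability theorem [6, Theorem 2.87] would give arbitrarily close feasible points with smaller value. This proves the first assertion. A local solution that is not strict is a limit of other local solutions with the same value, which the first assertion excludes. □

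## 6 Failure of error bounds for two or more parameters

Let $S\subset\mathbf R$ be a measurable set such that both $S$ and its complement have positive measure in every interval. Define a convex function $g$ with Lipschitz derivative by
$$g(0)=0,\qquad g'(t)=2\int_0^t\mathbf 1_S(\tau)\,d\tau.$$
For $k\ge2$, $n=1$ and $Y=E=\mathbf R^2$, put
$$Q=\{y\in\mathbf R^2\mid y_2\ge g(y_1)\},\qquad F^0(p,x)=(x,\ p_1+p_2x+x^2/2).$$
Let $\Omega$ be the box given by $|p_1|\le3$, $|p_2|\le2$, $|p_i|\le1$ for $i\ge3$, and $|x|\le1$.

**Theorem 6** *Every $C^2$ family $F$ that is sufficiently close to $F^0$ in $C^2(\Omega)$ has the following property. Let $\omega:\mathbf R_+\to\mathbf R_+$ be continuous and nondecreasing with $\omega(0)=0$, and let $p_3,\dots,p_k\in[-1,1]$. Then there are $p_1,p_2$ and a feasible point $a$ of $G=F(p,\cdot)$ such that the estimate*

$$\operatorname{dist}(x,D)\le C\,\omega(\operatorname{dist}(G(x),Q)) \tag{21}$$

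*fails in every neighborhood of $a$, for every $C$.*

*In particular, the set of $p$ for which some feasible point admits no Hölder error bound has positive $(k-2)$-dimensional Hausdorff measure.*

*Proof* Fix $p_3,\dots,p_k$, write $s=p_2$, and put $u=g(F_1)-F_2$.

*Step 1: reduction to a scalar function.* For $F=F^0$ we have $u=g(x)-x^2/2-sx-p_1$. On $[-1,1]$, $|g(x)-x^2/2|\le1/2$ and $|g'(x)-x|\le1$. So, for $F$ close to $F^0$, the derivative $u_{p_1}$ lies in $[-2,-1/2]$ on $\Omega$, and the equation $u=0$ has a unique solution $p_1=H(s,x)\in(-3,3)$. The function $H$ is of class $C^1$, with gradient bounded independently of $F$. On $\Omega$,

$$F(p,x)\in Q\iff H(s,x)\le p_1,\qquad\operatorname{dist}(F(p,x),Q)\le2\max\{H(s,x)-p_1,0\}. \tag{22}$$

Put $y(s,x)=F_1(H(s,x),s,x)$. Implicit differentiation gives $H_x=\Psi(H,s,x,g'(y))$, where
$$\Psi(p_1,s,x,v)=-\frac{v\,\partial_xF_1-\partial_xF_2}{v\,\partial_{p_1}F_1-\partial_{p_1}F_2}.$$
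For bounded $v$, the function $\Psi$ is $C^1$-close to $v-x-s$. Consequently,

$$H_x(s,x)=g'(y(s,x))-x-s+\varepsilon(s,x), \tag{23}$$

where $\varepsilon(s,x)$ and $y(s,x)-x$ tend to zero uniformly, together with their Lipschitz constants, as $F\to F^0$.

*Step 2: the curve of critical points.* By (23), $H_x$ decreases in $s$ with slope at most $-1/2$. It is positive at $s=-2$ and negative at $s=2$. Hence the equation $H_x(s,a)=0$ has a unique root $s=s(a)$ for each $a\in[-1,1]$. The function $s(\cdot)$ is Lipschitz, with a constant independent of $F$.

The function $\tilde y(a)=y(s(a),a)$ is then increasing and bi-Lipschitz, with derivative close to $1$. By (23), for almost every $a$ the derivative $s'(a)$ is close to $1$ if $\tilde y(a)\in S$, and close to $-1$ otherwise. By the choice of $S$, the function $s(\cdot)$ is monotone on no interval.

*Step 3: a category argument.* Put $v_a(x)=H(s(a),x)-H(s(a),a)$. For an integer $N\ge1$, let $U_N$ be the set of $a\in(-1,1)$ for which there is an interval $J=[z-\sigma,z+\sigma]\subset(-1,1)$ such that
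$$|z-a|<1/N,\qquad v_a>0\text{ on }J,\qquad N\omega(2v_a(z))<\sigma.$$
The set $U_N$ is open. We show that it is dense.

Take an open subinterval of $(-1,1)$ of length less than $1/N$. By Step 2, it contains points $a_-<a_+$ with $s(a_-)<s(a_+)$. For $s\in(s(a_-),s(a_+))$, let $I(s)$ be the set of minimizers of $H(s,\cdot)$ on $[a_-,a_+]$. Since $H_x(s,a_-)<0<H_x(s,a_+)$, every $a\in I(s)$ is an interior point and satisfies $s(a)=s$.

For $s<s'$, the function $H(s',\cdot)-H(s,\cdot)$ is strictly decreasing. Therefore

$$\max I(s)\le\min I(s'). \tag{24}$$

If every $I(s)$ were a single point, then $I$ would be a continuous, strictly increasing function with inverse $s(\cdot)$. This contradicts Step 2. So some $I(s_0)$ contains two points $a_0<z$.

Fix $\sigma>0$ with $J=[z-\sigma,z+\sigma]\subset(a_0,a_+)$. Let $s<s_0$ and $a\in I(s)$. By (24), $I(s)$ does not meet $J$, so $v_a>0$ on $J$. Moreover,
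$$v_a(z)=H(s,z)-\min_{[a_-,a_+]}H(s,\cdot)\to0\quad\text{as }s\uparrow s_0.$$
Thus $a\in U_N$ when $s$ is close to $s_0$, which proves density.

By Baire's theorem, some $a$ belongs to every $U_N$. Put $p_2=s(a)$ and $p_1=H(s(a),a)$. By (22), the point $a$ is feasible, and there are $z_N\to a$ with
$$\operatorname{dist}(z_N,D)>N\omega(\operatorname{dist}(G(z_N),Q)).$$
So (21) fails.

For the last assertion, choose $\omega$ with $\omega(t)=1/|\log t|$ for small $t>0$. Every Hölder error bound implies (21) for this $\omega$. Hence the parameter set in question projects onto $[-1,1]^{k-2}$. □

Theorem 6 applies to $F^0+P$ for all small $P$. The dimension $k-2$ in Theorem 2 therefore cannot be lowered. For $k\ge2$, the set $S$ in Corollary 1 cannot be omitted, even if the constants and the exponent are allowed to depend on $p$.

## 7 Illustrative examples

The first example shows that the number of abnormal points in Theorem 1 is exact.

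*Example 1* Let $n=1$, $Y=E=\mathbf R$, $Q=(-\infty,0]$, and
$$F(p,x)=\prod_{i=1}^k(x-i)^2+p_1+p_2x+\dots+p_kx^{k-1}.$$
At $p=0$ there are $k$ nondegenerate local minima, all with value zero. The derivative of their values with respect to $p$ is a nonsingular Vandermonde matrix. By the implicit function theorem, for every small $P$ some member of $F+P$ has $k$ local minima with value zero. Each of them is an abnormal point.

The second example bounds the exponents from below.

*Example 2* With the same $Q$, we have $\rho_G=|G|+|G'|$. Let
$$F(p,x)=x^{k+1}+p_1+p_2x+\dots+p_kx^{k-1}.$$
The mapping $(p,x)\mapsto(F,\partial_xF,\dots,\partial_x^kF)$ has an invertible derivative at the origin. So, for every small $P$, some member $G$ has a zero $\bar x$ of order exactly $k+1$. Near this point, $\rho_G(x)\le C|x-\bar x|^k$. Hence Theorem 1 is false for any exponent smaller than $k$ in place of $\beta$. For $k=1$, the point $\bar x$ is isolated in $D$ and $G$ grows quadratically there, so the exponent $1/2$ given by Theorem 3 is the best possible.

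The last example shows that Theorem 3 cannot be obtained by proving that 2-regularity is generic.

*Example 3* Let $k=1$, $n=2$, $Y=E=\mathbf R^3$, and
$$Q=\{y\mid y_3\ge y_1^2+y_2^2\},\qquad F(p,x)=(x_1,\ x_2,\ 2x_1^2+p).$$
Here $F_3-F_1^2-F_2^2=x_1^2-x_2^2+p$. For every small $P$, the corresponding function of some member $G$ has a nondegenerate saddle point $\bar x$ with value zero.

The operator $G'(\bar x)$ is injective, and its image is the plane tangent to the boundary of $Q$ at $G(\bar x)$. Since $Q$ is strictly convex, $(G'(\bar x))^{-1}(Q-G(\bar x))=\{0\}$. Thus (3) reduces to (2) and fails in every direction $h$. Nevertheless, Theorem 3 gives the estimates (8) with $\kappa=1$ at $\bar x$ for almost every such $P$.
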